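\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Random Subspace Homogenized Trust Region on Curved Solution Sets:\\ Quadratic Convergence for Exactly One Subspace Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Subspace Homogenized Trust Region (RSHTR) method of Higuchi, Poirion and Takeda has a local phase that converges quadratically once the subspace dimension $s$ reaches the Hessian rank $r$. This was proved for functions whose minimizers form an affine space. We ask what happens when they form a curved manifold, as in overparametrized models. The local phase converges linearly for $s<r$ and R-quadratically for $s=r$. From initial distance $e_0$ it fails with probability $O(e_0^{(r-s+1)/2})$, and this exponent is sharp. For $s>r$, under a curvature condition that holds generically, it converges to the manifold with probability zero, from every starting point outside it. The mean curvature governs how soon the failure occurs. When it is large, RSHTR can take $\exp(\Omega(s))$ consecutive quadratic steps from points where the full-space method is ejected at once. A curvature-dependent homogenization parameter restores R-quadratic convergence for all $s\ge r$.
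\end{abstract}

\section{Introduction}
We study the final iterations of a method for
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is a nonconvex $C^4$ function with non-isolated minimizers. This situation is typical of overparametrized models. A network with $n$ parameters that interpolates $r<n$ data values usually has an $(n-r)$-dimensional manifold of global minimizers \citep{cooper}, along which the Hessian has rank $r$.

Random subspace second-order methods seem well suited to such problems. They replace $f$ by $u\mapsto f(x_k+P_k^\top u)$ for a Gaussian matrix $P_k\in\R^{s\times n}$, and a sketch with $s\ge r$ rows captures a Hessian of rank $r$.

\begin{table}[tb]
\centering
\caption{Local behavior near a manifold of minimizers with Hessian rank $r$. The $*$ marks a result that requires the curvature condition of Assumption~\ref{asmp:curved}.}
\label{tab:compare}
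{\small
\begin{tabular}{lllll}
\toprule
 & Method & Subspace & Solution set & Local behavior\\
\midrule
\citet{yue} & Cubic Newton & full & curved & quadratic\\
\citet{rb1} & Exact trust region & full & curved & capture can fail\\
\citet{rb2} & Truncated CG & full & curved & superlinear\\
\citet{hpt} & RSHTR & $s\ge r$ & affine & quadratic\\
\midrule
Theorem~\ref{thm:small} & RSHTR & $s<r$ & curved & linear\\
Theorem~\ref{thm:small} & RSHTR & $s=r$ & curved & R-quadratic\\
Theorem~\ref{thm:non} & RSHTR & $s>r$ & curved & a.s.\ no convergence$^*$\\
Theorem~\ref{thm:repair} & RSHTR with \eqref{eq:repair} & $s\ge r$ & curved & R-quadratic\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Overview of the existing guarantee:}
\citet{hpt} introduced RSHTR, a random subspace version of the homogeneous second-order descent method (HSODM) of \citet{hsodm}. They proved local quadratic convergence when $f(x)=f(\Pi x)$ for an orthogonal projection $\Pi$ of rank $r\le s$ and $f$ is strongly convex on the range of $\Pi$. They motivate this assumption by the low-rank Hessians of neural networks. However, the assumption makes the solution set affine, whereas the solution sets of networks and matrix factorizations are curved. This leads to the question:
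\begin{center}
\emph{For which subspace dimensions does the fast local convergence of RSHTR survive\\ when the solution set is curved?}
\end{center}

\paragraph{Our research idea:}
At distance $e$ from a curved solution set, the Hessian has eigenvalues of order $e$ in the tangent directions. Their signs are determined by the second fundamental form and by the direction from which the iterate approaches. A random subspace contains tangent directions exactly when $s>r$. If one of them has negative curvature, the homogenized step has length at least of order $1/e$. Convergence therefore requires the direction of approach to stay favorable forever. We compute the limiting random map that takes one direction of approach to the next. Rare sketches drive this map to an unfavorable direction. Typical high-dimensional sketches instead keep it on the outer side of the manifold, as measured by the mean curvature.

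\paragraph{Contribution:}
We prove the following about the local phase of RSHTR (see Table~\ref{tab:compare}).
\begin{itemize}[nosep,leftmargin=13pt]
\item For $s\le r$ it converges, and we find the sharp order of its failure probability. The rate is linear for $s<r$ and R-quadratic for $s=r$ (Theorem~\ref{thm:small}).
\item For $s>r$ it almost surely does not converge to any minimizer at which a curvature condition holds (Theorem~\ref{thm:non}). This includes starting points with positive definite Hessian. For generic least squares with $r\ge2$ equations, $s=r$ is the only value of $s\le n-\sqrt{2n}$ with a quadratic rate (Corollary~\ref{cor:generic}). On saddle-shaped solution sets of codimension at least two, no line search restores Q-superlinear convergence (Theorem~\ref{thm:line}).
\item Large mean curvature postpones the failure for $\exp(\Omega(s))$ quadratic steps, even where the full-space method fails at its first step (Theorem~\ref{thm:mean}). Thus sketching can improve stability as well as the cost per iteration.
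\item A parameter rule that uses the sketched curvature removes the failure without knowledge of $r$ (Theorem~\ref{thm:repair}).
\end{itemize}

\subsection{Existing local analyses at non-isolated minimizers}
The closest work is that of \citet{rb1}. They prove that, for $C^2$ functions, the Polyak--\L ojasiewicz, error bound, quadratic growth and Morse--Bott conditions are locally equivalent. They also show that a trust-region method with exact subproblem solutions can leave the neighborhood of a non-isolated minimizer. The observation that small negative eigenvalues cause long steps is theirs. It shows that some nearby starting points are bad. Theorem~\ref{thm:non} excludes convergence from all starting points, which requires following the iterates into the bad region.

Several full-space methods are known to converge fast at such minimizers. These include cubic regularization \citep{yue}, truncated CG \citep{rb2}, regularized Newton-type methods \citep{duan,lee} and a MINRES method \citep{minres}. For equations, \citet{zeng} obtains quadratic convergence by truncating the Jacobian to its known limiting rank. The choice $s=r$ plays a similar role here.

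Among random subspace methods, \citet{fuji} prove that a regularized Newton method is in general only linearly convergent, and obtain a superlinear rate for rank-deficient Hessians and large enough $s$. \citet{cst} prove global bounds for cubic regularization when $s$ is proportional to the Hessian rank. These results and those of \citet{hpt} all ask for $s$ to be large enough. We know of no earlier result in which a larger random subspace destroys convergence. The idea of studying Newton iterations at singular solutions through a map on directions goes back at least to \citet{go}.

\paragraph{Notations.}
Norms are Euclidean or the corresponding operator norms, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric trilinear form $\Gamma$, we regard $\Gamma[a,b]$ as a vector and $\Gamma[a]$ as a matrix. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $f$, $n$, $s$, the reference minimizer and the constant $\bar\delta$ below, but not on the iterate.

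\section{Method and setting}
\subsection{Existing algorithm: the local phase of RSHTR}
Fix $1\le s\le n$ and write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $\tilde g_k=P_kg_k$ and $\tilde H_k=P_kH_kP_k^\top$. RSHTR starts with steps of fixed length. Once its direction becomes short, it either stops or switches permanently to Algorithm~\ref{alg:local} with $\delta_k=0$. Taking $P_k=I$ gives the local phase of HSODM, as described by \citet{hpt}. If $g_k=0$, we regard the sequence as constant from then on.

\begin{algorithm}[tb]
\caption{Local phase of RSHTR}\label{alg:local}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$ while $g_k\neq0$}
\State draw $P_k\in\R^{s\times n}$ with independent $\mathcal N(0,1/s)$ entries
\State $[v_k;t_k]\gets$ a unit eigenvector of $\begin{bmatrix}\tilde H_k&\tilde g_k\\ \tilde g_k^\top&-\delta_k\end{bmatrix}$ for its smallest eigenvalue $-\theta_k$
\State $u_k\gets v_k/t_k$ if $t_k\ne0$, and $u_k\gets v_k$ otherwise
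\State $d_k\gets P_k^\top u_k$, \quad $x_{k+1}\gets x_k+d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We call a parameter rule \emph{admissible} if $\delta_k$ is chosen before $P_k$ is drawn and $0\le\delta_k\le\bar\delta\|g_k\|$ for a constant $\bar\delta$. This covers the original rule $\delta_k=0$ and the familiar choice $\delta_k\propto\|g_k\|$.

\subsection{Geometry of the solution set}
The following Morse--Bott assumption is in force throughout. It holds near any non-isolated minimizer of a non-locally-constant $f$ that satisfies the Polyak--\L ojasiewicz inequality \citep{rb1}.

\begin{asmp}\label{asmp:mb}
$\M\subset\R^n$ is an embedded $C^2$ submanifold of codimension $r$, where $1\le r<n$. At every $p\in\M$ we have $f(p)=f^*$ and $\nabla f(p)=0$, and $\nabla^2f(p)$ is positive semidefinite of rank $r$.
\end{asmp}

For $p\in\M$, let $A_p=\nabla^2f(p)$ and $\Gamma_p=\nabla^3f(p)$. Let $T_p$ and $N_p$ be the tangent and normal spaces, $\Pi_p$ the orthogonal projection onto $N_p$, and $\II_p$ the second fundamental form. Differentiating $\nabla f=0$ once and twice along curves in $\M$ gives $T_p=\ker A_p$ and
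\begin{equation}\label{eq:II}
\Gamma_p[y,y']=-A_p\,\II_p(y,y')\in N_p\qquad(y,y'\in T_p).
\end{equation}
In particular, $\Gamma_p$ vanishes on triples of tangent vectors.

We fix $\bar x\in\M$ and drop the subscript at $p=\bar x$. The inverse of $A$ on $N$ is written $A^{-1}$. For $\nu\in N$, define a symmetric form on $T$ by
\begin{equation}
B_\nu(y,y')=\Gamma[\nu,y,y']=-\langle A\nu,\II(y,y')\rangle .
\end{equation}
The tangential block of the Hessian at $\bar x+e\nu$ is $eB_\nu+O(e^2)$.

A point $x\notin\M$ near $\bar x$ has a unique nearest point $p(x)\in\M$. We write $x=p(x)+e(x)\nu(x)$, where $e(x)$ is the distance to $\M$ and the unit normal $\nu(x)$ is the \emph{direction of approach}. Finally, $e_k=e(x_k)$.

\section{Theoretical analysis}
We first describe a single step close to $\M$ when $s>r$. All proofs are in the appendices.

Call $P\in\R^{s\times n}$ \emph{transversal} if it has rank $s$ and is injective on $N$. A Gaussian $P$ is almost surely transversal. In that case
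\[
K=\{b\in\R^s:P^\top b\in T\}=(PN)^\perp
\]
has dimension $s-r$ and depends continuously on $P$. For a unit $\nu\in N$ and $\beta\ge0$, define on $K$ the form
\[
Q(b,b')=B_\nu(P^\top b,P^\top b')+\beta\,b^\top b'.
\]

\begin{lem}[Limiting step]\label{lem:limit}
Let $s>r$. Consider points $x_j\to\bar x$ outside $\M$, sketches $P_j\to P$ with $P$ transversal, and parameters $\delta_j\ge0$. Suppose that $\nu(x_j)\to\nu$ and $\delta_j/e_j\to\beta$. Let $d_j=P_j^\top u_j$ be the step computed from $(x_j,P_j,\delta_j)$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Suppose that $Q$ has a negative eigenvalue and all $t_j\neq0$. Then $\liminf e_j\|d_j\|>0$ and $\|\Pi_{p(x_j)}d_j\|=O(e_j\|d_j\|)$. Every limit point of $u_j/\|u_j\|$ minimizes $Q(b,b)$ on the unit sphere of $K$.
\item Suppose that $Q\succ0$. Then the system
\begin{equation}\label{eq:limit}
\Pi P^\top a=\nu,\qquad P\gamma=\tfrac12P\,\Gamma[P^\top a,P^\top a]+\beta a
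\end{equation}
has a unique solution $(a,\gamma)\in\R^s\times N$, which is continuous in $(\nu,P,\beta)$. Moreover,
\[
u_j/e_j\to-a,\qquad \nabla f(x_j+d_j)/e_j^2\to\gamma .
\]
If $\gamma\ne0$, then $\nu(x_j+d_j)\to A^{-1}\gamma/\|A^{-1}\gamma\|$.
\end{enumerate}
\end{lem}

So the sign of $Q$ decides between a very long step and a quadratically contracting one. For $s\le r$ the subspace almost surely contains no tangent direction, and we treat this case first.

\subsection{Local convergence for $s\le r$}
\begin{thm}[Convergence and sharp failure probability]\label{thm:small}
Let $s\le r$ and let the rule be admissible. There is an open ball $U$ centered at $\bar x$, of diameter less than $1$, with the following property. Let $x_0\notin\M$ lie in the concentric ball of half the radius. With probability at least
\[
1-C\,e_0^{(r-s+1)/2},
\]
the iterates stay in $U$, converge to a point $x_\infty\in\M$, and satisfy:
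\begin{enumerate}[label=(\alph*),nosep,leftmargin=20pt]
\item if $s<r$, then $-\infty<\liminf k^{-1}\log e_k\le\limsup k^{-1}\log e_k<0$;
\item if $s=r$, then $e_{k+1}\le k^9e_k^2$ and $\|x_k-x_\infty\|\le\exp(-c'2^k)$ for all large $k$, with a random $c'>0$.
\end{enumerate}
Conversely, if $\II\neq0$, there is a unit $\nu\in N$ such that $\Pr[\|d_0\|\ge1]\ge c\,e_0^{(r-s+1)/2}$ for $x_0=\bar x+e_0\nu$ and all small $e_0$.
\end{thm}

We call the last bound in (b) \emph{R-quadratic convergence}. The failure probability comes from subspaces that make an angle of order $\sqrt{e_0}$ or less with the tangent space. Its exponent would reach zero at $s=r+1$.

\subsection{Almost sure nonconvergence for $s>r$}
Some curvature is needed for a negative result, since $B_\nu=0$ in the setting of \citet{hpt}.

\begin{asmp}[Curvature at $\bar x$]\label{asmp:curved}
For every nonzero $\nu\in N$, either $B_\nu$ has a negative eigenvalue, or $r\ge2$ and $\rank B_\nu>s-r$.
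\end{asmp}

Section~\ref{sec:examples} verifies this for generic least squares and for wide matrix factorization.

\begin{thm}[Nonconvergence]\label{thm:non}
Let $s>r$ and let the rule be admissible.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=20pt]
\item If Assumption~\ref{asmp:curved} holds at $\bar x$, there are a neighborhood $U$ of $\bar x$ and $c>0$ such that, whenever $x_k\in U\setminus\M$,
\[
\Pr\bigl[\max\{\|d_k\|,\|d_{k+1}\|\}\ge c/e_k \bigm| \text{the history before $P_k$ is drawn}\bigr]\ge c .
\]
\item For every $x_0\in\R^n\setminus\M$, the probability that $(x_k)$ converges to some point of $\M$ satisfying Assumption~\ref{asmp:curved} is zero.
\end{enumerate}
\end{thm}

The main case is $B_\nu\succ0$. There the Hessian is positive definite and the next step contracts quadratically. We show that, as the sketch varies, $\gamma$ in \eqref{eq:limit} sweeps out an entire line. The forms $B_{A^{-1}\gamma}$ cannot be positive semidefinite along all of it, so the step after that can be long.

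A line search prevents long steps. On saddle-shaped solution sets, however, it cannot recover the rate.

\begin{thm}[Step sizes do not restore the rate]\label{thm:line}
Let $2\le r<s$, let the rule be admissible, and suppose that $B_\nu$ has a negative eigenvalue for every $\nu\ne0$. There are a neighborhood $U$ of $\bar x$ and $c>0$ with the following property. Let $x_{k+1}=x_k+\eta_kd_k$, where $\eta_k\in\R$ may depend on $f$, $P_k$ and the past. Then, almost surely, if the iterates eventually stay in $U\setminus\M$, we have $e_{k+1}\ge ce_k$ infinitely often.
\end{thm}

\subsection{Stabilization by mean curvature}
The probability in Theorem~\ref{thm:non}(a) can be very small. Let $h=\tr\II\in N$ be the unnormalized mean curvature vector, and put $\tau=-Ah$, so that
\[
\tr B_\nu=\langle\tau,\nu\rangle .
\]
For a sphere, $-h$ points outward. Let $\kappa$ be the condition number of $A$ on $N$. If $h\neq0$, let $\zeta=\|\tau\|/(n\|\Gamma\|)\in(0,1]$.

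\begin{thm}[Time to failure]\label{thm:mean}
Let $s>r$ and $\delta_k=0$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Suppose that $h\ne0$. There is $c_0>0$, depending only on $r$, an upper bound on $\kappa$ and a lower bound on $\zeta$, such that the following holds if $1/c_0\le s\le c_0n$. There are an open set $\mathcal C\ni-h/\|h\|$ and a neighborhood $U$ of $\bar x$ such that, for every $x_0\in U\setminus\M$ with $\nu(x_0)\in\mathcal C$ and every $L\ge1$,
\[
\Pr\bigl[e_{k+1}\le Ce_k^2\le e_k/2\ \text{ for all }k<L\bigr]\ge1-L\exp(-c_0s).
\]
\item Let $\nu\in N$ be a unit vector with $\langle\tau,\nu\rangle\le0$ and $B_\nu\neq0$. Then, for $x_0=\bar x+e_0\nu$,
\[
\liminf_{e_0\to0}\ \Pr[\|d_0\|\ge1]\ge1-(59/60)^{s-r}.
\]
\item Let $\nu\in N$ be a unit vector such that $B_\nu$ has a negative eigenvalue. Then the full-space step ($P=I$) has length at least $1$ at every $x\notin\M$ with $(x,\nu(x))$ close enough to $(\bar x,\nu)$.
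\end{enumerate}
\end{thm}

The full-space method reacts to the smallest eigenvalue of $B_\nu$, while a small sketch sees essentially its trace. In case (a), RSHTR reaches distance $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations, with failure probability $O(\exp(-c_0s)\log\log(1/\varepsilon))$. In contrast, if $h=0$ and Assumption~\ref{asmp:curved} holds, then (b) applies to every direction.

\subsection{Local quadratic convergence for all $s\ge r$}
We adapt the regularization weight of \citet{ueda} and \citet{fuji} and use it as the homogenization parameter:
\begin{equation}\label{eq:repair}
\delta_k=\|\tilde g_k\|+2\max\{0,-\lambda_{\min}(\tilde H_k)\}.
\end{equation}
This costs one more $s\times s$ eigenvalue computation. The rule is not admissible, because it depends on $P_k$.

\begin{thm}[Curvature-dependent parameter]\label{thm:repair}
Let $s\ge r$ and use \eqref{eq:repair}. If $x_0$ is close enough to $\bar x$, then with probability at least $1-Ce_0^{1/32}$ the iterates converge R-quadratically to a point of $\M$.
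\end{thm}

We have not optimized the exponent $1/32$.

\section{Examples}\label{sec:examples}
\paragraph{Generic least squares:}
Let $f=\frac12\|\Phi\|^2$ with $\Phi:\R^n\to\R^r$. The zeros at which the Jacobian $J$ has rank $r$ form a manifold satisfying Assumption~\ref{asmp:mb}. At such a zero, $T=\ker J$ and
\begin{equation}\label{eq:ls}
B_\nu=\textstyle\sum_{i=1}^r(J\nu)_i\,\nabla^2\Phi_i|_{\ker J}.
\end{equation}

\begin{cor}\label{cor:generic}
Let $2\le r<s\le n-\sqrt{2n}$ and let $\Phi_0:\R^n\to\R^r$ be any $C^4$ map. For Lebesgue-almost every polynomial map $\Psi$ of degree at most two, Assumptions~\ref{asmp:mb} and~\ref{asmp:curved} hold on the whole zero set of $\Phi=\Phi_0+\Psi$. Hence, from any point that is not a zero, Algorithm~\ref{alg:local} with an admissible rule converges to a zero with probability $0$.
\end{cor}

On the same problem, $s=r$ gives local R-quadratic convergence near every zero.

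\paragraph{Wide matrix factorization:}
Let $\Phi(X,Y)$ list $r$ observed entries of $XY-R$, where $X\in\R^{n_u\times\ell}$, $Y\in\R^{\ell\times n_v}$ and $\ell>n_u+n_v$. At a zero where $X$ has full row rank, $J$ has rank $r$. Choose a unit vector $a$ with $Xa=0$ and $Y^\top a=0$. For coordinate vectors $\mathbf e_i,\mathbf e_j$, both directions $y=(\mathbf e_ia^\top,\pm a\mathbf e_j^\top)$ are tangent. If $(i,j)$ is observed, \eqref{eq:ls} gives $B_\nu(y,y)=\pm2(J\nu)_{ij}$. So every $B_\nu$ with $\nu\ne0$ is indefinite. Theorem~\ref{thm:non} applies for all $s>r$, and so does Theorem~\ref{thm:line} if $r\ge2$.

\paragraph{A problem on which sketching stabilizes the iteration:}
For $(y,z)\in\R^{n-1}\times\R$ and $n\ge6$, let
\[
f(y,z)=\tfrac12\bigl(z+\tfrac12y^\top Sy\bigr)^2,\qquad S=\mathrm{diag}(1,\dots,1,-1).
\]
At the origin, $r=\kappa=1$, $B_{\pm1}=\pm S$ and $\zeta\ge(n-3)/(3n)\ge1/6$. The full-space step has length at least $1$ at every nearby non-minimizer. Suppose instead that $1/c_0\le s\le c_0n$, where $c_0$ is now an absolute constant, and that RSHTR starts nearby with $z+\frac12y^\top Sy>0$. It then takes $\exp(\Omega(s))$ quadratic steps with high probability. Nevertheless, it almost surely leaves the neighborhood eventually.

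\section{Future work}
Our results concern the local phase with exact eigenvectors, and we report no experiments. Three questions remain open. The first is the behavior on curved manifolds that violate Assumption~\ref{asmp:curved}, such as convex hypersurfaces. The second is a matching upper bound on the time to failure in Theorem~\ref{thm:mean}(a). The third is the R-order of convergence with a line search. Theorem~\ref{thm:line} allows quadratic and linear steps to alternate, so this order could lie strictly between $1$ and $2$.

\appendix
\section{Preparation of the theoretical analysis}
\subsection{Existing lemmas}
We use the following standard facts \citep{vershynin}.

\begin{lem}\label{lem:gauss}
\begin{enumerate}[label=(\roman*),nosep,leftmargin=22pt]
\item Let $a\ge b$. With probability at least $1-2\exp(-\lambda^2/2)$, all singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt b+\lambda$ of $\sqrt a$.
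\item (Hanson--Wright.) For a standard Gaussian vector $\xi$, a symmetric matrix $B$ and an absolute constant $c$,
\[
\Pr[|\xi^\top B\xi-\tr B|>\lambda]\le2\exp\bigl(-c\min\{\lambda^2/\|B\|_F^2,\ \lambda/\|B\|\}\bigr).
\]
\item There is a set of at most $9^s$ unit vectors $u\in\R^s$ such that $\|S\|\le2\max_u|u^\top Su|$ for every symmetric $S$.
\end{enumerate}
\end{lem}

\subsection{The optimality conditions of the subproblem}
We omit the iteration index. The matrix in Algorithm~\ref{alg:local} becomes positive semidefinite when $\theta I$ is added. Hence $\tilde H+\theta I\succeq0$ and $\theta\ge\delta$, with $\theta>\delta$ if $\tilde g\ne0$. If $t=0$, then $(\tilde H+\theta I)v=0$ and $\tilde g^\top v=0$. In particular, $\tilde H+\theta I\succ0$ implies $t\ne0$. If $t\neq0$, then
\begin{equation}\label{eq:opt}
(\tilde H+\theta I)u=-\tilde g,\qquad \theta-\delta=-g^\top d .
\end{equation}
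With the residual $\rho=g+Hd$, the first equation reads $P\rho=-\theta u$.

\begin{lem}\label{lem:null}
Fix $x\in\R^n$ with $g\ne0$, and fix $\delta\ge0$. Almost surely, $t\ne0$ and $x+d\notin\M$.
\end{lem}
\begin{proof}
Almost surely $\tilde g\ne0$, so $\theta>0$ and $u\ne0$. Put $a=u/\|u\|$ and $q=P^\top a$, and write $P=aq^\top+P'$ with $a^\top P'=0$.

If $t=0$, then $PHq=-\theta a$ and $g^\top q=0$. Thus $Hq\ne0$ and $P'Hq=0$. The triples $(a,q,P')$ with $\|a\|=1$, $g^\top q=0$, $Hq\neq0$, $a^\top P'=0$ and $P'Hq=0$ form a manifold of dimension
\[
(s-1)+(n-1)+(s-1)(n-1)=sn-1 .
\]

If $t\ne0$, then $P\rho=-\theta u$ gives $\rho\neq0$, $P'\rho=0$ and $\|u\|^2=-d^\top\rho/(\delta-g^\top d)$. So $q=d/\|u\|$ is a smooth function of $d$ on the open set where $d^\top\rho<0<\delta-g^\top d$. The resulting triples $(a,d,P')$ with $x+d\in\M$ form a manifold of dimension $sn-r$.

In both cases, $P$ lies in a $C^1$ image of a manifold of dimension less than $sn$. This is a null set.
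\end{proof}

Thus, under an admissible rule, a sequence that starts outside $\M$ almost surely never meets $\M$.

\subsection{Local estimates}
For $x=p+z$ near $\bar x$, with $p=p(x)$ and $\|z\|=e$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
g=A_pz+\tfrac12\Gamma_p[z,z]+O(e^3),\qquad H=A_p+\Gamma_p[z]+O(e^2).
\end{equation}
Locally $A_p\succeq\mu\Pi_p$ for some $\mu>0$. Therefore $ce\le\|g\|\le Ce$ and $ce^2\le f(x)-f^*\le Ce^2$.

Let $\sigma$ be the smallest of the $\min\{r,s\}$ singular values of $P|_{N_p}$, and put
\[
\omega=\sigma/\|P\|_F\le1,\qquad \Xi=\max\{1,\|P\|_F,1/\sigma\}.
\]
By rotation invariance, their laws do not depend on $p$.

\begin{lem}\label{lem:ball}
Let $m=|r-s|+1$ and $0<\epsilon\le1$. Then
\[
c\epsilon^m\le\Pr[\sigma\le\epsilon]\le C\epsilon^m,\qquad \Pr[\omega\le\epsilon]\le C\epsilon^m,\qquad \Pr[\Xi\ge1/\epsilon]\le C\epsilon .
\]
Hence, almost surely, $\Xi_k\le k^2$ for all large $k$ at which $x_k$ is near $\bar x$.
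\end{lem}
\begin{proof}
View $P|_{N_p}$ as $b=\min\{r,s\}$ Gaussian vectors in dimension $\max\{r,s\}$. The distance $l_i$ from the $i$th vector to the span of the others is a scaled chi variable with $m$ degrees of freedom. We have $b^{-1/2}\min_il_i\le\sigma\le l_1$, which gives the first claim. Since $\omega$ and $\|P\|_F$ are independent, $\Pr[\omega\le\epsilon]\Pr[\|P\|_F\le1]\le\Pr[\sigma\le\epsilon]$. The remaining claims follow from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{lem}\label{lem:quad}
\begin{enumerate}[label=(\roman*),nosep,leftmargin=22pt]
\item Let $s\ge r$ and $t\neq0$, and let $x$ and $x+d$ be near $\bar x$. If $\|u\|\le Ze$ and $\theta\le Ze$ for some $Z\ge\Xi$, then $e(x+d)\le CZ^4e^2$.
\item Suppose that $e_k$ decays at least geometrically. If $e_{k+1}\le k^ae_k^2$ and $\|d_k\|\le k^ae_k$ for some $a>0$ and all large $k$, then $(x_k)$ converges R-quadratically.
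\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $\|d\|\le Z^2e$, so \eqref{eq:taylor} gives $\|(I-\Pi_p)\rho\|\le CZ^2e^2$. From $P\rho=-\theta u$ we get $\sigma\|\Pi_p\rho\|\le CZ^3e^2$. Thus $\|\nabla f(x+d)\|\le\|\rho\|+C\|d\|^2\le CZ^4e^2$.

(ii) The sequence $b_k=k^{a+1}e_k$ tends to $0$. For large $k$ it satisfies $b_{k+1}\le b_k^2$ and $\|d_k\|\le b_k$.
\end{proof}

\section{Proofs for theoretical analysis}
\subsection{Proof of Lemma~\ref{lem:limit}}
We suppress $j$ where possible and write $p=p(x_j)$. The spaces $K_j=\ker(\Pi_pP_j^\top)$ converge to $K$. For large $j$, $b'\in K_j^\perp$ and $b''\in K_j$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:blocks}
\begin{aligned}
b'^\top\tilde Hb'&\ge c\|b'\|^2, & |b'^\top\tilde Hb''|&\le Ce\|b'\|\|b''\|,\\
|\tilde g^\top b'|&\le Ce\|b'\|, & |\tilde g^\top b''|&\le Ce^2\|b''\|.
\end{aligned}
\end{equation}
Also, the restriction of $(\tilde H+\delta I)/e$ to $K_j$ converges to $Q$. When $t\ne0$, split $u=u'+u''$ with $u'\in K_j^\perp$ and $u''\in K_j$. Taking the inner product of the first equation in \eqref{eq:opt} with $u'$, and using $\theta\ge0$, gives
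\begin{equation}\label{eq:uprime}
\|u'\|\le Ce(1+\|u''\|).
\end{equation}

\paragraph{Part (a).}
Since $\tilde H+\theta I\succeq0$ on $K_j$, we have
\begin{equation}\label{eq:thetalow}
-\theta/e\le\lambda_{\min}(Q)-\beta+o(1).
\end{equation}
Thus $\theta-\delta\ge ce$. On the other hand, \eqref{eq:blocks} and \eqref{eq:uprime} give $\theta-\delta=-\tilde g^\top u\le Ce^2(1+\|u''\|)$. Hence $\|u''\|\ge c/e$. Since $P$ has rank $s$, we get $\|d\|\ge c\|u\|\ge c/e$, and then $\|\Pi_pd\|\le C\|u'\|\le Ce\|d\|$.

Let $\hat u=u/\|u\|\to b$ along a subsequence. Then $b\in K$ by \eqref{eq:uprime}. From \eqref{eq:opt},
\[
\hat u^\top\tilde H\hat u=-\theta+(\theta-\delta)/\|u\|^2\le-\theta(1-\|u\|^{-2}).
\]
Since $A_p\succeq0$, the left side is at least $e\,(Q(b,b)-\beta-o(1))$. Together with \eqref{eq:thetalow}, this gives $Q(b,b)\le\lambda_{\min}(Q)$.

\paragraph{Part (b).}
Let $a_0$ be the unique vector in $K^\perp$ with $\Pi P^\top a_0=\nu$. The first equation in \eqref{eq:limit} says that $a=a_0+a_1$ with $a_1\in K$. The second has a solution $\gamma\in N$, necessarily unique, exactly when its right side is orthogonal to $K$. By \eqref{eq:II}, this condition is
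\begin{equation}\label{eq:a1}
Q(a_1,b)=-\tfrac12\Gamma[P^\top a_0,P^\top a_0,P^\top b]\qquad\text{for all }b\in K.
\end{equation}
Since $Q\succ0$, existence, uniqueness and continuity follow.

The diagonal blocks of $\tilde H+\theta I$ on $K_j^\perp$ and $K_j$ are at least $cI$ and $ceI$, and the off-diagonal block is $O(e)$. So the matrix is positive definite for large $j$, and $t\ne0$. Taking the inner product of \eqref{eq:opt} with $u''$ gives $\|u''\|\le C(e+\|u'\|)$. With \eqref{eq:uprime}, we get $u=O(e)$. Hence $\theta-\delta=O(e^2)$ and $\theta/e\to\beta$.

Both $(I-\Pi_p)\rho$ and $P_j\rho=-\theta u$ are $O(e^2)$, so $\rho=O(e^2)$ by transversality. As $\rho=A_p(z+d)+O(e^2)$, it follows that $\Pi_pd/e\to-\nu$. Moreover,
\[
g^+:=\nabla f(x+d)=\rho+\tfrac12\Gamma[d,d]+o(e^2)=O(e^2).
\]
Thus $e(x+d)=O(e^2)$. Write $x+d=p^++z^+$ with $p^+$ the nearest point of $\M$. Then $g^+=A_{p^+}z^++O(e^4)$, so every limit point of $g^+/e^2$ lies in $N$. Multiplying the last display by $P_j/e^2$ shows that every limit point of the bounded sequence $(-u/e,\,g^+/e^2)$ solves \eqref{eq:limit}. The sequence therefore converges to $(a,\gamma)$, and $z^+/e^2\to A^{-1}\gamma$. \qed

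\subsection{Proof of Theorem~\ref{thm:small}}
Let $m=r-s+1$. Call a step \emph{good} if $\omega^2\ge\Lambda e$, where $\Lambda\ge1$ is chosen below. Until then, no constant depends on $\Lambda$.

\paragraph{One good step.}
Since $s\le r$, every vector $d=P^\top u$ satisfies $\|\Pi_pd\|\ge\sigma\|u\|\ge\omega\|d\|$. For a good step and large $\Lambda$,
\[
d^\top Hd\ge\mu\|\Pi_pd\|^2-Ce\|d\|^2\ge\tfrac\mu2\|\Pi_pd\|^2 .
\]
So $\tilde H\succ0$ and $t\ne0$. For the actual step, put $D=-g^\top d=d^\top Hd+\theta\|u\|^2$. As $e\le\omega$, we have $e\|d\|\le\|\Pi_pd\|$, and hence
\[
\tfrac\mu2\|\Pi_pd\|^2\le D\le Ce\|\Pi_pd\|+Ce^2\|d\|\le Ce\|\Pi_pd\|.
\]
It follows that
\begin{equation}\label{eq:good}
\|\Pi_pd\|\le Ce,\qquad \theta=\delta+D\le Ce,\qquad \|d\|^2\le\frac{\|\Pi_pd\|^2}{\omega^2}\le\frac{C\|\Pi_pd\|}{\Lambda}\le Ce.
\end{equation}
We take $U$ so small that the local estimates hold along every such step from $U$. Because $\Gamma_p$ vanishes on tangent triples, the error of the quadratic model at $x+d$ is at most
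\[
C\bigl(\|\Pi_pd\|\|d\|^2+e\|d\|^3+\|d\|^4\bigr)\le C\|\Pi_pd\|^2/\Lambda .
\]
Fix $\Lambda$ so that this is at most $D/4$. Since $d^\top Hd\le D$, we obtain $f(x+d)\le f(x)-D/4$. Finally,
\[
D=\tilde g^\top(\tilde H+\theta I)^{-1}\tilde g\ge\|\tilde g\|^2/(C\|P\|^2+C).
\]
For suitable constants, the event $\{\|\tilde g\|\ge c\|g\|,\ \|P\|\le C\}$ has probability at least $1/2$. On that event, a good step has $D\ge c(f(x)-f^*)$.

\paragraph{Convergence.}
Let $\mathcal A_k$ be the event that $x_0,\dots,x_k\in U$ and steps $0,\dots,k-1$ are good. By the previous paragraph, $\E[(f(x_k)-f^*)^{m/4}\mathbf 1_{\mathcal A_k}]$ contracts by a fixed factor $q<1$ at each iteration. Therefore
\begin{equation}\label{eq:moment}
\E[e_k^{m/2}\mathbf 1_{\mathcal A_k}]\le Cq^ke_0^{m/2}.
\end{equation}
By Lemma~\ref{lem:ball}, the probability that $\mathcal A_k$ holds and step $k$ is not good is at most $Cq^ke_0^{m/2}$. We sum this over $k$.

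By \eqref{eq:good}, leaving $U$ through good steps requires $W=\sum_k\sqrt{e_k}\,\mathbf 1_{\mathcal A_k}\ge c$. Minkowski's inequality and \eqref{eq:moment} give $\E W^m\le Ce_0^{m/2}$, so this also has probability at most $Ce_0^{m/2}$.

Thus all $\mathcal A_k$ hold with the claimed probability. On that event, \eqref{eq:moment} gives $\sum_kq^{-k/2}e_k^{m/2}<\infty$ almost surely. So $e_k$ decays geometrically, $\sum_k\|d_k\|<\infty$, and the limit lies in $\M$.

\paragraph{Rates.}
By \eqref{eq:good}, $\|u_k\|\le C\Xi_ke_k$ and $\|d_k\|\le C\Xi_k^2e_k$. If $s=r$, Lemmas~\ref{lem:ball} and~\ref{lem:quad} with $Z=C\Xi_k$ give (b).

Let $s<r$, and let $\chi_k$ be the distance from $\nu(x_k)$ to the range of $\Pi_{p(x_k)}P_k^\top$. Given the past, $\chi_k^2$ has the law $\mathrm{Beta}(\frac{r-s}2,\frac s2)$. Using independent copies once $\mathcal A_k$ fails, we may regard the $\chi_k$ as i.i.d. They satisfy $\E|\log\chi_k|<\infty$, so $\log\chi_k=o(k)$ almost surely. Expanding $g_{k+1}$ at $p(x_k)$ gives
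\[
\|g_{k+1}\|\ge\mu\chi_ke_k-C\Xi_k^4e_k^2 .
\]
Since $e_k$ decays geometrically, $e_{k+1}\ge c\chi_ke_k$ for large $k$. All $e_k$ are positive by Lemma~\ref{lem:null}, so the law of large numbers gives (a).

\paragraph{Sharpness.}
If $\II\ne0$, choose unit vectors $\nu\in N$ and $y\in T$ with $B_\nu(y,y)<0$. Let $b$ be a unit vector, chosen as a function of $P|_N$, with $\|\Pi P^\top b\|=\sigma$. Then $(I-\Pi)P^\top b$ is a nondegenerate Gaussian vector in $T$, independent of $P|_N$. Fix $\lambda>0$. With probability at least $c(\lambda)e_0^{m/2}$, we have $\sigma\le\sqrt{e_0}$ and this vector is within distance $1$ of $\lambda y$. On this event,
\[
b^\top\tilde Hb\le e_0\bigl(C+C\lambda+\lambda^2B_\nu(y,y)\bigr)+O(e_0^2)\le-(\bar\delta+1)\|g\|,
\]
provided that $\lambda$ is large and then $e_0$ is small. Hence $\theta-\delta\ge\|g\|$. Almost surely $t\ne0$, so \eqref{eq:opt} gives $\|d_0\|\ge1$. \qed

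\subsection{Proof of Theorem~\ref{thm:non}}
\paragraph{Part (a).}
Suppose that the claim fails. Then there are points $x_j\to\bar x$ outside $\M$, with admissible parameter choices, for which
\begin{equation}\label{eq:contra}
\Pr\bigl[\text{one of the two steps from $x_j$ has length at least }1/(je_j)\bigr]\to0 .
\end{equation}
Passing to a subsequence, assume that $\nu(x_j)\to\nu$ and $\delta_j/e_j\to\beta$.

\emph{Case 1: $B_\nu(y,y)<0$ for some $y\in T$.}
Let $\mathcal O(\nu)$ be the set of transversal $P$ for which $Q$ has a negative eigenvalue when its parameter is $\bar\beta=\bar\delta\|A\|$. This set is open. It is nonempty: take as rows a large multiple of $y$, another $s-r-1$ independent tangent vectors, and a basis of $N$.

For admissible parameters, all limit points of $\delta_j/e_j$ are at most $\bar\beta$. Lemma~\ref{lem:null} and Lemma~\ref{lem:limit}(a), applied along subsequences, give $\liminf e_j\|d_j\|>0$ for almost every $P\in\mathcal O(\nu)$. By Fatou's lemma,
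\begin{equation}\label{eq:case1}
\liminf_j\ \Pr[\|d_j\|\ge1/(je_j)]\ge\Pr[\mathcal O(\nu)]>0 .
\end{equation}
This contradicts \eqref{eq:contra}. Note that \eqref{eq:case1} holds for every sequence tending to $\bar x$ with limiting direction $\nu$, and for all admissible parameters.

\emph{Case 2: $B_\nu\succeq0$.}
Then $r\ge2$ and $\rank B_\nu>s-r$. Let $\mathcal O'$ be the set of transversal $P$ for which $Q\succ0$ and $B_{A^{-1}\gamma}$ has a negative eigenvalue, where $\gamma$ solves \eqref{eq:limit}. It is open by Lemma~\ref{lem:limit}(b). We show that it is nonempty, first for $\beta=0$.

By the rank condition, there is a subspace $V\subset T$ of dimension $s-r$ on which $B_\nu\succ0$, and a vector $y_1\in T$ with $B_\nu(y_1,V)=0$ and $B_\nu(y_1,y_1)>0$. For $w=\nu+y_0+\lambda y_1$ with $y_0\in V$, \eqref{eq:II} gives
\[
\Gamma[w,w,y]=\Gamma[\nu,\nu,y]+2B_\nu(y_0+\lambda y_1,y)\qquad(y\in T).
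\]
We can therefore choose $y_0$ and $\lambda$ so that
\[
\Gamma[w,w,y]=0\quad(y\in V),\qquad \Gamma[w,w,y_1]=2 .
\]
Complete $\nu$ to an orthonormal basis $\nu,\nu_2,\dots,\nu_r$ of $N$. For $\xi\in\R$, let $P_\xi$ have the rows
\[
w,\quad \nu_2+\xi y_1,\quad \nu_3,\dots,\nu_r,\quad\text{and a basis of }V .
\]
Then $P_\xi$ is transversal, $P_\xi^\top K=V$ and $Q\succ0$. Take $a$ to be the first coordinate vector, so that $P_\xi^\top a=w$. In the second equation of \eqref{eq:limit}, the rows from $V$ read $0=0$. The other rows give $\gamma=\gamma_0+\xi\nu_2$, with $\gamma_0$ independent of $\xi$. Hence
\[
B_{A^{-1}\gamma}=B_{A^{-1}\gamma_0}+\xi B_{A^{-1}\nu_2}.
\]
Assumption~\ref{asmp:curved} implies $B_{A^{-1}\nu_2}\ne0$, so this form has a negative eigenvalue for some $\xi$. For $\beta>0$, the data $(\Lambda P_\xi,\beta)$ and $(P_\xi,\beta/\Lambda^2)$ yield the same $\gamma$. By continuity, $\Lambda P_\xi\in\mathcal O'$ for large $\Lambda$.

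Now fix a first sketch $P\in\mathcal O'$. By Lemma~\ref{lem:limit}(b), the next points $x_j^+$ tend to $\bar x$ and satisfy $0<e(x_j^+)\le e_j$ for large $j$. Their directions tend to a vector $\nu^+(P)$ that falls under Case~1. Apply \eqref{eq:case1} to the second step, and then Fatou's lemma to the first sketch. The lower limit of the probability in \eqref{eq:contra} is at least
\[
\E\bigl[\mathbf 1_{\mathcal O'}(P)\,\Pr[\mathcal O(\nu^+(P))]\bigr]>0,
\]
where the inner probability is over the second sketch. This is again a contradiction.

\paragraph{Part (b).}
Shrink $U$ so that it is open and $c/e(x)>\operatorname{diam}U$ on $U\setminus\M$. By (a), the probability that $x_k,\dots,x_{k+2L}$ all lie in $U\setminus\M$ is at most $(1-c)^L$. By Lemma~\ref{lem:null}, the sequence almost surely avoids $\M$. Hence, almost surely, it does not eventually stay in $U$. Countably many such neighborhoods cover the points that satisfy Assumption~\ref{asmp:curved}. \qed

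\subsection{Proof of Theorem~\ref{thm:line}}
We find $U$ and $c$ such that, for each $x\in U\setminus\M$ and admissible $\delta$, the following has probability at least $c$: every point of $U\cap(x+\R d)$ is at distance at least $ce(x)$ from $\M$. The conditional Borel--Cantelli lemma then gives the theorem.

If there were no such pair, the choices $U=\{\|x-\bar x\|<1/j\}$ and $c=1/j$ would fail at points $x_j$. We may assume that $\nu(x_j)\to\nu$ and $\delta_j/e_j\to\beta$. Pick a nonzero $\nu'\in N$ orthogonal to $\nu$. The form $\langle\nu',\II\rangle=-B_{A^{-1}\nu'}$ is nonzero, so the open cone
\[
\mathcal Y=\{y\in T: B_\nu(y,y)<0,\ \langle\nu',\II(y,y)\rangle\ne0\}
\]
is nonempty.

Let $\mathcal O$ be the set of transversal $P$ for which $Q$ has a negative eigenvalue and all its unit minimizers $b$ satisfy $P^\top b\in\mathcal Y$. This set is open by compactness of the sphere. To see that it is nonempty, take as rows some $y\in\mathcal Y$, another $s-r-1$ independent tangent vectors scaled by $\epsilon$, and a basis of $N$. As $\epsilon\to0$, the minimizers satisfy $P^\top b\to\pm y$. Multiplying $P$ by a large constant makes the minimum negative and does not change the minimizers.

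Fix $P\in\mathcal O$ such that all $t_j\neq0$, and let $\hat d_j=d_j/\|d_j\|$. By Lemma~\ref{lem:limit}(a), $A_{p(x_j)}\hat d_j=O(e_j)$ and all limit points of $\hat d_j$ lie in $\mathcal Y$. Suppose that $\hat d_j\to y$ along a subsequence, and let $\lambda_j\to0$. Expansion at $p(x_j)$ and \eqref{eq:II} give
\[
\nabla f(x_j+\lambda_j\hat d_j)=A\bigl(e_j\nu-\tfrac12\lambda_j^2\,\II(y,y)\bigr)+o(e_j+\lambda_j^2).
\]
The vectors $\nu$ and $\II(y,y)$ are linearly independent. So the norm of this gradient is at least a constant times $e_j+\lambda_j^2$. It follows that the required event holds at this $P$ for all large $j$. By Fatou's lemma, its probability has lower limit at least $\Pr[\mathcal O]>0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}
\paragraph{Part (a): an invariant set of directions.}
We use coordinates in an orthonormal eigenbasis $\nu^1,\dots,\nu^r$ of $A$ on $N$. Scaling $f$ changes neither the iterates nor $\zeta$, so we may assume that these eigenvalues lie in $[1,\kappa]$. Put
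\[
\hat\tau=\tau/\|\tau\|,\qquad \epsilon_1=1/(50\kappa\sqrt r),\qquad \mathcal I=\{i:|\hat\tau_i|\ge\epsilon_1\},
\]
\[
\mathcal C=\{\nu\in\R^n:\ \langle\hat\tau,\nu\rangle>1/(10\kappa),\ \ \hat\tau_i\nu_i>0\text{ for all }i\in\mathcal I\}.
\]
This set contains $-h/\|h\|=A^{-1}\hat\tau/\|A^{-1}\hat\tau\|$.

Let $\nu\in\overline{\mathcal C}\cap N$ be a unit vector and $\alpha=\langle\hat\tau,\nu\rangle$. We claim that, for $\gamma'\in N$,
\begin{equation}\label{eq:invariant}
\|\gamma'-\hat\tau-2\alpha\nu\|\le\epsilon_1/2\quad\Longrightarrow\quad A^{-1}\gamma'/\|A^{-1}\gamma'\|\in\mathcal C .
\end{equation}
Indeed, $\hat\tau_i\gamma'_i\ge\hat\tau_i^2/2>0$ for $i\in\mathcal I$, and $\|A^{-1}\gamma'\|\le4$. Since $\sum_{i\notin\mathcal I}\hat\tau_i^2\le(50\kappa)^{-2}$,
\[
\langle\hat\tau,A^{-1}\gamma'\rangle\ge\frac{1-50^{-2}}{2\kappa}-\frac4{50\kappa}>\frac4{10\kappa},
\]
which proves the claim.

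\paragraph{Part (a): typical sketches.}
Let $E=P|_N$ and $P_T=P|_T$. For a small $\epsilon$ depending only on $r$ and $\kappa$, call $P$ \emph{typical} if
\begin{enumerate}[label=(\roman*),nosep]
\item $\|E^\top E-I\|\le\epsilon$;
\item all $s$ singular values of $P$ lie in $[\frac12\sqrt{n/s},\,2\sqrt{n/s}]$;
\item $\|sP_TB_{\nu^i}P_T^\top-\tau_iI\|\le\epsilon\|\tau\|$ for $i=1,\dots,r$.
\end{enumerate}
Typical sketches are transversal and form a compact set. We have $\|B_{\nu^i}\|\le\|\Gamma\|$ and $\|B_{\nu^i}\|_F^2\le n\|\Gamma\|^2$. If $1/c_0\le s\le c_0n$ and $c_0$ is small, Lemma~\ref{lem:gauss} shows that $P$ fails to be typical with probability at most
\[
2\exp(-c\epsilon^2s)+2\exp(-s/2)+2r9^s\exp(-c\epsilon^2\zeta^2n)\le\exp(-c_0s),
\]
where $c$ is absolute.

Fix a typical $P$. In this paragraph, the constants in $O(\epsilon)$ depend only on $r$ and $\kappa$. Define
\[
\hat\Gamma[b_1,b_2,b_3]=\frac s{\|\tau\|}\Gamma[P^\top b_1,P^\top b_2,P^\top b_3],\qquad \phi=E\hat\tau .
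\]
Take unit vectors $b_i$ and split each $P^\top b_i$ into its normal and tangent parts. The term with no normal part vanishes. The terms with at least two normal parts are $O(\zeta^{-1}\sqrt{s/n})$ by (i) and (ii), and this is $O(\epsilon)$ for small $c_0$. Condition (iii) evaluates the other three terms. Hence
\[
\hat\Gamma[b_1,b_2,b_3]=\langle\phi,b_1\rangle\langle b_2,b_3\rangle+\langle\phi,b_2\rangle\langle b_1,b_3\rangle+\langle\phi,b_3\rangle\langle b_1,b_2\rangle+O(\epsilon).
\]
In \eqref{eq:a1}, $K=\ker E^\top$ and $a_0=E(E^\top E)^{-1}\nu$. Both $a_0$ and $\phi$ are orthogonal to $K$, and $\langle\phi,a_0\rangle=\alpha$. For unit $b,b'\in K$, we get
\[
\frac s{\|\tau\|}Q(b,b')=\hat\Gamma[a_0,b,b']=\alpha\langle b,b'\rangle+O(\epsilon),\qquad \hat\Gamma[a_0,a_0,b]=O(\epsilon).
\]
Since $\alpha\ge1/(10\kappa)$, we have $Q\succ0$ and $a=a_0+O(\epsilon)$. By \eqref{eq:limit}, the vector $\gamma'=2s\gamma/\|\tau\|$ satisfies
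\[
E\gamma'=\hat\Gamma[a,a]=\|a_0\|^2\phi+2\alpha a_0+O(\epsilon).
\]
By (i), $\gamma'=\hat\tau+2\alpha\nu+O(\epsilon)$. Fix $\epsilon$ so that this error is at most $\epsilon_1/2$. Then \eqref{eq:invariant} applies.

\paragraph{Part (a): conclusion.}
There are a neighborhood $U'$ of $\bar x$ and a constant $C$ such that, whenever $x\in U'\setminus\M$, $\nu(x)\in\mathcal C$ and $P$ is typical,
\[
\|d\|\le Ce,\qquad 0<e(x+d)\le Ce^2,\qquad \nu(x+d)\in\mathcal C .
\]
Otherwise, a sequence of violations tending to $\bar x$ would have a subsequence along which $(\nu(x),P)$ converges. This would contradict Lemma~\ref{lem:limit}(b) and \eqref{eq:invariant}.

Take $U$ so small that $Ce_0\le1/2$ and the ball of radius $2Ce_0$ about $x_0$ lies in $U'$. By induction, these bounds hold for as long as all sketches are typical. A union bound finishes the proof.

\paragraph{Part (b).}
The space $K$ depends only on $E$. Given $E$, an orthonormal basis $b_1,\dots,b_{s-r}$ of $K$ yields independent standard Gaussian vectors $\xi_i=\sqrt sP^\top b_i$ in $T$. Let $W=B_\nu(\xi_1,\xi_1)-\tr B_\nu$, and let $\lambda_l$ be the eigenvalues of $B_\nu$. Then $\E W=0$, $\E W^2=2\sum\lambda_l^2>0$, and
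\[
\E W^4=3(\E W^2)^2+48\textstyle\sum\lambda_l^4\le15(\E W^2)^2 .
\]
The H\"older and Cauchy--Schwarz inequalities give
\[
(\E W^2/15)^{1/2}\le\E|W|=2\,\E[|W|\mathbf 1_{W<0}]\le2(\E W^2\,\Pr[W<0])^{1/2}.
\]
So $\Pr[W<0]\ge1/60$. Since $\tr B_\nu\le0$, some $Q(b_i,b_i)$ is negative with probability at least $1-(59/60)^{s-r}$. Lemma~\ref{lem:null}, Lemma~\ref{lem:limit}(a) and Fatou's lemma give the claim.

\paragraph{Part (c).}
If $t=0$, then $\|d\|=1$. Otherwise, apply Lemma~\ref{lem:limit}(a) with $P=I$, for which $Q=B_\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}
Consider a step with $\Xi\le e^{-1/32}$ and $e>0$ small. By \eqref{eq:taylor},
\[
ce/\Xi\le\|\tilde g\|\le C\Xi e,\qquad \lambda_{\min}(\tilde H)\ge-C\Xi^2e .
\]
Since $\theta\ge\delta$, rule \eqref{eq:repair} gives $\tilde H+\theta I\succeq\frac\theta2I\succ0$. So $t\ne0$, and \eqref{eq:opt} gives $\theta-\delta\le2\|\tilde g\|^2/\theta\le2\|\tilde g\|$. Thus $ce/\Xi\le\theta\le C\Xi^2e$.

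Choose $u_*$ with $\Pi_pP^\top u_*=-z$ and $\|u_*\|\le\Xi e$. Then $\|g+HP^\top u_*\|\le C\Xi^2e^2$, and
\[
(\tilde H+\theta I)(u-u_*)=-P(g+HP^\top u_*)-\theta u_* .
\]
Hence $\|u\|\le3\|u_*\|+C\Xi^3e^2/\theta\le C\Xi^4e$ and $\|d\|\le C\Xi^5e\le\sqrt e$. Lemma~\ref{lem:quad}(i) gives
\[
e(x+d)\le C\Xi^{16}e^2\le Ce^{3/2}\le e/2 .
\]
While all steps are of this kind, $e_k\le2^{-k}e_0$ and the path has length at most $C\sqrt{e_0}$. By Lemma~\ref{lem:ball}, a first exception occurs with probability at most $C\sum_k(2^{-k}e_0)^{1/32}\le Ce_0^{1/32}$. If there is none, Lemmas~\ref{lem:ball} and~\ref{lem:quad}(ii) give R-quadratic convergence. \qed

\subsection{Proof of Corollary~\ref{cor:generic}}
Consider the vector space of data $(\varphi,J,S_1,\dots,S_r)$, representing the value, Jacobian and Hessians of $\Phi$ at a point. Let $\Sigma$ be the semialgebraic subset where $\varphi=0$ and one of the following holds:
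\begin{enumerate}[label=(\roman*),nosep]
\item $\rank J<r$;
\item $\rank J=r$, and $\sum_i\lambda_iS_i|_{\ker J}$ has rank at most $s-r$ for some unit $\lambda\in\R^r$.
\end{enumerate}
The first part has codimension $r+(n-r+1)=n+1$. In the second, fix $J$ and $\lambda$. The condition says that a symmetric form of order $n-r$ has nullity at least $n-s$. This has codimension $(n-s)(n-s+1)/2\ge n$. Allowing $\lambda$ to vary and imposing $\varphi=0$ gives codimension at least $n-(r-1)+r=n+1$.

For each $x$, the map from $\Psi$ to the data of $\Phi_0+\Psi$ at $x$ is an affine bijection, and its inverse is jointly $C^1$ in $x$ and the data. So the maps $\Psi$ whose data meet $\Sigma$ at some point form a $C^1$ image of $\R^n\times\Sigma$. This is a finite union of manifolds of dimension less than that of the space of $\Psi$, so the image is a null set. For every other $\Psi$, \eqref{eq:ls} gives both assumptions at every zero, and Theorem~\ref{thm:non}(b) applies. \qed

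\end{document}
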